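# Locally Sparse Learning with CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree can use different variables in different parts of the input space. Its accuracy should therefore be governed by the number $k$ of variables that matter locally, even when many more matter somewhere. We prove this for greedy CART. The regression function is monotone and is assembled from finitely many $k$-variate pieces, and the relevant inputs are independent. We assume no smoothness and no lower bound on the impurity decrease. With $n$ noisy observations in $d$ dimensions, CART with the minimum impurity decrease stopping rule has mean absolute error at most $(\log(nd)/n)^{1/(k+2)}$, up to logarithmic factors. The exponent is free of the number of pieces and of the total number of relevant variables. It is minimax optimal even for one piece whose variables are known. In squared error, both the stopped tree and the cost-complexity pruned tree attain the exponent $1/(k+2)$, and we show that in high dimensions no pruning rule can guarantee a larger one.

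## 1 Introduction

Classification and Regression Trees (CART) [3] select a variable afresh in every node. This should help when the response involves many variables overall but only a few at a time. The lifetime of a system equals the lifetime of one of its components, though which one depends on the input. The duration of a project is the length of its critical path, which likewise varies. Global variable selection cannot reduce the dimension of such models, because every variable matters somewhere. This paper addresses the following question:

> *Does CART pay only for the variables that matter locally?*

The question comes from Klusowski [8]. For noiseless additive models with $d_0$ components, that paper gives a rate with exponent of order $1/d_0$. It then argues that the correlation between the response and the best decision stump measures *local* dimension. On that basis it suggests a rate of the form $(\log d/\log n)^{\Omega(1/k)}$ when $k$ variables act in each node. The suggestion is conditional on two properties of the fitted tree: a bound on its node sizes and a lower bound on the correlation in every node.

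Other guarantees for CART concern global structure. Additive models were treated by Scornet, Biau and Vert [11], and at rate $1/\log n$ by Klusowski and Tian [9]. Chi et al. [4] and Mazumder and Wang [10] obtain polynomial rates under sufficient impurity decrease (SID), which asks that in every box some split remove a fixed fraction of the variance. Xu, Cai and Tan [14] prove pointwise adaptation to local smoothness under SID and further structural conditions. Adaptation to sparsity patterns that vary across a rectangular partition has been studied for Bayesian trees [7] and globally optimized trees [15], neither of which is greedy. We know of no rate for CART in locally sparse models whose exponent is free of the total number of relevant variables.

Locally sparse models can violate SID. If $f(\mathbf x)=\mathbf 1(x_1>1/2,\ x_2>1/2)$, then in the box $[0,1/2+\delta]^2$ the variance is of order $\delta^2$, while the best split removes only order $\delta^3$. Part of the signal can thus hide in a corner of a node while CART subdivides the node along other variables. We therefore count nodes directly, instead of contracting the error level by level. Balanced splits occur only near level surfaces of the pieces, and hidden signal occurs only in small corners. Together these facts give a bound whose exponent depends on $k$ alone.

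### 1.1 Learning setting

We observe $n\ge2$ independent copies of $(\mathbf X,Y)\in[0,1]^d\times[0,1]$ and estimate $f(\mathbf x)=\mathbb E[Y\mid \mathbf X=\mathbf x]$. Norms $\|\cdot\|_p$ refer to the law of $\mathbf X$. The training error of a function $g$ is $\overline{\mathrm{err}}(g)=n^{-1}\sum_i(Y_i-g(\mathbf X_i))^2$. *Monotone* means Borel and nondecreasing in each coordinate.

**Definition 1.** A monotone $f:[0,1]^d\to[0,1]$ belongs to $\mathcal F_{k,m}$ if there are monotone *pieces* $g_1,\dots,g_m$ with the following properties.

1. Each $g_i$ depends only on a set $S_i$ of coordinates, with $1\le|S_i|\le k$.
2. If $\mathbf x,\mathbf x'$ differ in one coordinate and $f(\mathbf x)\le y<f(\mathbf x')$, then $g_i(\mathbf x)\le y<g_i(\mathbf x')$ for some $i$.

In words, $f$ crosses a level only when one of its pieces does. Such an $f$ depends only on $S=\bigcup_iS_i$. We write $d_0=|S|$, which can be as large as $km$. The definition covers the following models (Lemma B.4).

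- Any expression built from the pieces by maxima and minima. Order statistics and system lifetimes have $k=1$, whatever the number of variables. Shortest or longest paths with at most $k$ edges are also of this form.
- Any continuous monotone function that agrees at each point with one of finitely many continuous pieces.
- Any monotone function that switches between pieces according to finitely many tests, each asking whether a monotone $k$-variate function exceeds a threshold. The boundaries may be curved, and $f$ may jump across them.

**Assumption 1.** Each $X_j$ is uniform on $[0,1]$. The variables $X_j$, $j\in S$, are independent of each other and of $(X_j)_{j\notin S}$.

The irrelevant variables may depend on each other arbitrarily. By transforming coordinates, our upper bounds extend to arbitrary continuous marginals and to functions that decrease in some coordinates.

Throughout, $\theta=1/(k+2)$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and $m$ and may change between occurrences. All proofs are in the supplement.

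## 2 Preliminaries

### 2.1 Growing the tree

A split $(j,s)$ divides a node $\mathrm t$ into $\mathrm t_L=\mathrm t\cap\{x_j\le s\}$ and $\mathrm t_R=\mathrm t\cap\{x_j>s\}$. Let $N(\mathrm t)$ be the number of observations in $\mathrm t$ and $\overline Y_{\mathrm t}$ their mean response. The decrease in impurity is

$$\widehat\Delta(j,s,\mathrm t)=\frac{N(\mathrm t_L)N(\mathrm t_R)}{N(\mathrm t)^2}\big(\overline Y_{\mathrm t_L}-\overline Y_{\mathrm t_R}\big)^2,$$

and is zero if a daughter is empty. Its population counterpart is $\Delta(j,s,\mathrm t)$.

CART recursively maximizes $\widehat\Delta$ over splits with nonempty daughters, until no such split remains. The result is $T_{\max}$. A pruned subtree $T\preceq T_{\max}$ has $|T|$ terminal nodes, and its prediction $\widehat Y(T)$ equals $\overline Y_{\mathrm t}$ on each terminal node $\mathrm t$.

### 2.2 Stopping and pruning the tree

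Fix $\alpha\in(0,1]$. We study two standard subtrees.

- The *stopped tree* $T_\alpha$ declares a node terminal as soon as $\frac{N(\mathrm t)}n\max_{j,s}\widehat\Delta(j,s,\mathrm t)\le\alpha$. This is the minimum impurity decrease rule.
- The *pruned tree* $\widehat T$ minimizes $R_\alpha(T)=\overline{\mathrm{err}}(\widehat Y(T))+\alpha|T|$ over $T\preceq T_{\max}$.

We put $L=\log(8/\alpha)$. Since $L>2$, constant factors can be absorbed into $L^C$.

## 3 Bounding the Size of the Tree

This section is deterministic. Fix $f\in\mathcal F_{k,m}$ and regard it as a function on $[0,1]^S$.

### 3.1 Splitting criterion and absolute deviation

A box $\mathrm t$ has sides $I_j(\mathrm t)$, side lengths $\ell_j(\mathrm t)$ and volume $v(\mathrm t)$. A subscript $\mathrm t$ on $\mathbb E$, $\mathbb P$, $\mathrm{Var}$ or $\mathrm{Cov}$ refers to the uniform law on $\mathrm t$. Define

$$\mu(\mathrm t)=\mathbb E_{\mathrm t}f,\qquad \epsilon(\mathrm t)=\mathbb E_{\mathrm t}|f-\mu(\mathrm t)|,\qquad h(\mathrm t)=\sup_{j,s}\sqrt{\Delta(j,s,\mathrm t)}.$$

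If the smaller daughter of a split has a fraction $q$ of the volume, then

$$\Delta=\frac{\kappa^2}{q(1-q)},\qquad \kappa:=\mathrm{Cov}_{\mathrm t}\big(f,\mathbf 1(X_j>s)\big)\in[0,\epsilon(\mathrm t)/2].\tag{1}$$

The best split need not detect the variance, but it does detect the absolute deviation. The reason is that, for monotone functions, correlation with a coordinate measures the influence of that coordinate. Blanc, Lange and Tan [2] use this fact for Boolean trees.

**Lemma 1.** For every box and every integer $M\ge1$,

$$\epsilon(\mathrm t)\le3d_0h(\mathrm t),\qquad \mathbb E_{\mathrm t}\big(|f-\mu(\mathrm t)|-M^{d_0}\epsilon(\mathrm t)\big)_+\le \frac{3d_0h(\mathrm t)}{\sqrt M}.$$

**Definition 2.** A finite tree of boxes with root $[0,1]^S$ is *$\alpha$-greedy* if

- the split at each internal node satisfies $\sqrt\Delta\ge h(\mathrm t)/2$ and $v(\mathrm t)\Delta\ge\alpha/4$;
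- each terminal node satisfies $v(\mathrm t)h(\mathrm t)^2\le4\alpha$.

We will see that $T_\alpha$ is $\alpha$-greedy with high probability. Since $\Delta\le q$, every node of such a tree has volume and side lengths at least $\alpha/4$. Since $\Delta\le\mathrm{Var}_{\mathrm t}f\le\epsilon(\mathrm t)$, every internal node has $\epsilon(\mathrm t)\ge\alpha/4$.

**Lemma 2.** An $\alpha$-greedy tree has depth at most $D=\lceil CL^3\rceil$.

### 3.2 Location of splits and level surfaces

Put $q_0=1/(4D^2)$ and call a split *balanced* if $q\ge q_0$. For $j\in S_i$, let

$$\phi_{ij}(\mathbf x,y)=\inf\{z\in[0,1]: g_i(\mathbf x\text{ with }x_j\text{ replaced by }z)>y\}.$$

Its graph is a level surface of $g_i$. It depends only on $y$ and the coordinates in $S_i\setminus\{j\}$. We set $\phi_{ij}=\infty$ if the set is empty or if one of those coordinates lies outside $[0,1]$.

**Lemma 3.** There is $K_0\le L^C$ with the following property. If a node $\mathrm t$ of an $\alpha$-greedy tree has a balanced split on $j$, then for some $i$ with $j\in S_i$,

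$$\int_{|y-\mu(\mathrm t)|\le K_0\epsilon(\mathrm t)}\mathbb P_{\mathrm t}\Big(\phi_{ij}(\mathbf X,y)\in\overline{I_j(\mathrm t)}\Big)\,dy\ \ge\ L^{-C}\epsilon(\mathrm t).$$

### 3.3 Hidden corners

For boxes $\mathrm t'\subset\mathrm t$ with $\epsilon(\mathrm t)>0$, put

$$A(\mathrm t,\mathrm t')=\mathbb E_{\mathrm t'}|f-\mu(\mathrm t)|,\qquad\Gamma(\mathrm t,\mathrm t')=1+\frac{A(\mathrm t,\mathrm t')}{\epsilon(\mathrm t)}.$$

A large $\Gamma$ means that $f$ takes values on $\mathrm t'$ that are atypical of $\mathrm t$. The triangle inequality gives

$$|\mu(\mathrm t')-\mu(\mathrm t)|\le A(\mathrm t,\mathrm t'),\qquad\epsilon(\mathrm t')\le2A(\mathrm t,\mathrm t').\tag{2}$$

If $\mathrm t''\subset\mathrm t'$ and $\epsilon(\mathrm t')>0$, it follows that $A(\mathrm t,\mathrm t'')\le A(\mathrm t,\mathrm t')\big(2\Gamma(\mathrm t',\mathrm t'')-1\big)$. Hence

$$\Gamma(\mathrm t,\mathrm t'')\le2\,\Gamma(\mathrm t,\mathrm t')\,\Gamma(\mathrm t',\mathrm t'').\tag{3}$$

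**Lemma 4.** There is a box $Q$ with $\mathrm t'\subset Q\subset\mathrm t$ that shares its lowest or highest corner with $\mathrm t$ and satisfies $v(Q)\le2v(\mathrm t)/\Gamma(\mathrm t,\mathrm t')$.

### 3.4 A counting inequality

Give each node the weight

$$\Phi(\mathrm t)=\big(v(\mathrm t)^{k+1}\epsilon(\mathrm t)^k\big)^{\theta}.$$

For a linear function of $k$ variables, the cells of a regular $k$-dimensional grid have total weight of order one at every resolution. The next theorem says that greedy trees obey the same bound up to logarithms, although they may split along all $d_0$ variables.

**Theorem 1.** For every $f\in\mathcal F_{k,m}$ and every $\alpha$-greedy tree,

$$\sum_{\mathrm t\text{ internal}}\Phi(\mathrm t)\le L^C,\tag{4}$$

and consequently

$$\sum_{\mathrm t\text{ terminal}}\sqrt{\alpha\,v(\mathrm t)}\le L^C\alpha^{1/(k+2)}.\tag{5}$$

## 4 Main Results

### 4.1 Rates for locally sparse models

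The sum in (5) controls both the bias and the estimation error.

**Theorem 2.** Let $f\in\mathcal F_{k,m}$ and let Assumption 1 hold. There is $C=C(k,m)$ such that, if $C\log(nd)/n\le\alpha\le1$, then with probability at least $1-2/n$,

$$\|\widehat Y(T_\alpha)-f\|_1\le L^C\alpha^{1/(k+2)}\tag{6}$$

and

$$\max\Big\{\|\widehat Y(T_\alpha)-f\|_2^2,\ \|\widehat Y(\widehat T)-f\|_2^2\Big\}\le L^C\alpha^{1/(k+2)}.\tag{7}$$

Ties between splits may be broken arbitrarily.

The choice $\alpha=\log(n)\log(nd)/n$ requires no knowledge of $k$, $m$ or the pieces, and meets the lower bound on $\alpha$ for large $n$. For example, if $d$ is polynomial in $n$, CART estimates the median of any fixed number of variables with mean absolute error $n^{-1/3}$ up to logarithms. This is the rate of univariate isotonic regression.

### 4.2 Sharpness of the exponents

The exponent in (6) cannot be improved by any estimator, even one that is told that there is a single piece and which variables it uses. This lower bound is standard; see [5, Proposition 1] for lattice designs. We include a proof for our setting.

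**Fact 1.** Let $d\ge k$, let $\mathbf X$ be uniform on $[0,1]^d$, and let $Y$ be Bernoulli. For every estimator $\widehat f$, there is a monotone $f$ depending only on $x_1,\dots,x_k$ with $\mathbb E\|\widehat f-f\|_1\ge cn^{-1/(k+2)}$.

One might hope to replace the right side of (7) by its square. Hidden corners rule this out.

**Theorem 3.** Fix integers $k,r\ge1$. Let $d\ge n^4$ with $\log d=o(n)$, let $\mathbf X$ be uniform on $[0,1]^d$, and break ties in favor of the lowest coordinate index. For each large $n$ there is a model with $f\in\mathcal F_{k,r+1}$ such that, with probability tending to one,

$$\min_{T\preceq T_{\max}}\|\widehat Y(T)-f\|_2^2\ \ge\ c\Big(\frac{\log d}n\Big)^{\frac1{k+2}\cdot\frac{2r}{2r-1}}.$$

Since $r$ is arbitrary, $1/(k+2)$ is the largest squared error exponent that CART guarantees for every number of pieces, however it is pruned.

The loss in this example is caused by greedy splitting. For every integer $M\ge1$, the function in the proof is approximated with squared error $O(M^{-2})$ by a tree with $rM^k+1$ terminal nodes. By the oracle inequality in [15], a globally optimized tree therefore estimates it at rate $(\log d/n)^{2/(k+2)}$.

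## 5 Conclusion

For monotone models with independent relevant inputs, the exponent of CART is set by the local number of variables. In absolute error, not knowing the regions or their variables costs only logarithmic factors. In squared error, small regions that no single split reveals can impose a polynomial cost.

The constants and the power of the logarithm grow quickly with $k$ and $m$, and we have not optimized them. Some condition such as monotonicity is needed, since greedy trees fail on pure interactions in high dimensions [12]. We do not know whether (6) also holds for $\widehat T$, or how much dependence among the relevant inputs can be allowed.

# Supplementary Material

## A Main Proofs

### Proof of Lemma 1

Rescale $\mathrm t$ to the unit cube and drop it from the notation. Let $E_j$ average over coordinate $j$ within each of $M$ equal intervals. For a nondecreasing $g$ on $[0,1]$,

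$$\|g-E_jg\|_1\le2M\int_0^{1/M}\!\!\int_0^{1-u}\big(g(x+u)-g(x)\big)\,dx\,du=2M\int_0^{1/M}\Big(\int_{1-u}^1g-\int_0^ug\Big)du.$$

Apply this to $f$ on each line in direction $j$ and average over lines. The last bracket becomes

$$\mathrm{Cov}\big(f,\mathbf 1(X_j>1-u)\big)+\mathrm{Cov}\big(f,\mathbf 1(X_j>u)\big),$$

which is at most $2h\sqrt u$ by (1). Thus $\|f-E_jf\|_1\le3h/\sqrt M$.

The $E_j$ are commuting $L^1$ contractions, so $f_M=(\prod_jE_j)f$ satisfies $\|f-f_M\|_1\le3d_0h/\sqrt M$. The case $M=1$ is the first claim. Each grid cell has volume $M^{-d_0}$, so $|f_M-\mu|\le M^{d_0}\epsilon$. This gives the second claim. ∎

### Proof of Lemma 2

Follow a path from the root. Each step discards a slab $R$ from the current node $\mathrm t$. Define $\eta$ by $\sqrt{2\eta}=1/(144d_0)$. At most $L/\eta$ steps have $v(R)>\eta v(\mathrm t)$, because all volumes are at least $\alpha/4$.

Classify the other steps by the split variable, by the end at which $R$ lies, and by powers of two $V,w,g$ such that

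$$v(\mathrm t)\in[V,2V),\qquad v(R)\in[w,2w),\qquad\sqrt{v(\mathrm t)\Delta}\in[g,2g).$$

There are $O(d_0L^3)$ classes. It suffices to show that each contains at most 512 steps.

Consider a class of $M$ steps that discard upper slabs in coordinate $j$; lower slabs are symmetric. Let $\mathrm t_1$ be the first node in the class. Put $\mu=\mu(\mathrm t_1)$, $\epsilon=\epsilon(\mathrm t_1)$ and $a=g/\sqrt w$. Lemma 1, Definition 2 and $w\le2\eta V$ give

$$\epsilon\le12d_0g/\sqrt V\le a/12.$$

For any split that cuts off a slab $R$,

$$v(\mathrm t)\Delta=\frac{v(R)\,v(\mathrm t)}{v(\mathrm t)-v(R)}\big(\mathbb E_Rf-\mu(\mathrm t)\big)^2.\tag{A.1}$$

So each step in the class has $\mathbb E_Rf-\mu(\mathrm t)\ge a/2$, the sign being fixed by monotonicity. Also $|\mu(\mathrm t)-\mu|\le2\epsilon$, since $v(\mathrm t)\ge v(\mathrm t_1)/2$. Hence $\mathbb E_R(f-\mu)_+\ge a/3$.

The $M$ slabs occupy disjoint intervals of coordinate $j$. Let $\Sigma\ge Mw$ be their total volume. Let $R^*$ be the upper slab of $\mathrm t_1$ whose width is their total width. The cross-section of each slab is at least half that of $\mathrm t_1$, so $v(R^*)\le2\Sigma$.

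Extend the slabs to the full cross-section and slide them upward to fill $R^*$. Neither operation decreases the integral of $(f-\mu)_+$, so $\int_{R^*}(f-\mu)_+\ge a\Sigma/3$. Monotonicity also gives $\mathbb E_{R^*}(f-\mu)_-\le\mathbb E_{\mathrm t_1}(f-\mu)_-=\epsilon/2$. Therefore $\int_{R^*}(f-\mu)\ge a\Sigma/4$.

Applying (A.1) to $R^*$ and using Definition 2,

$$4g\ge\sqrt{v(\mathrm t_1)}\,h(\mathrm t_1)\ge\frac{a\Sigma/4}{\sqrt{2\Sigma}}\ge g\sqrt{M/32}.$$

Thus $M\le512$. ∎

### Proof of Lemma 3

Drop $\mathrm t$ from the notation. By (1) and Definition 2, $\kappa\ge h\sqrt{q_0}/3$. Take $M=\lceil(18d_0)^2/q_0\rceil$ and $K_0=M^{d_0}$. Let $\widetilde f$ be $f$ clipped to $[\mu-K_0\epsilon,\mu+K_0\epsilon]$. Lemma 1 gives $\mathbb E|f-\widetilde f|\le h\sqrt{q_0}/6$. Hence

$$\int_{|y-\mu|\le K_0\epsilon}\mathrm{Cov}\big(\mathbf 1(f>y),\mathbf 1(X_j>s)\big)\,dy=\mathrm{Cov}\big(\widetilde f,\mathbf 1(X_j>s)\big)\ge\frac{h\sqrt{q_0}}6\ge\frac{\epsilon\sqrt{q_0}}{18d_0}.$$

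The integrand is the average of the corresponding covariances along the segments of $\mathrm t$ in direction $j$. Each of these is at most one, and vanishes unless $f$ crosses the level $y$ on the segment. If it does, Definition 1 gives an $i$ with $j\in S_i$ and $\phi_{ij}\in\overline{I_j}$ on that segment.

The integrand is therefore at most $\sum_{i:\,j\in S_i}\mathbb P(\phi_{ij}(\mathbf X,y)\in\overline{I_j})$. One of these at most $m$ terms has the required integral. ∎

### Proof of Lemma 4

Write $A=A(\mathrm t,\mathrm t')$ and $\mu=\mu(\mathrm t)$. By symmetry, suppose that $\mathbb E_{\mathrm t'}(f-\mu)_+\ge A/2$. Let $Q$ extend from the lowest corner of $\mathrm t'$ to the highest corner of $\mathrm t$. The uniform law on $Q$ stochastically dominates the uniform law on $\mathrm t'$, so

$$v(Q)A/2\le\int_Q(f-\mu)_+\le v(\mathrm t)\epsilon(\mathrm t)/2.$$

Together with $v(Q)\le v(\mathrm t)$, this gives $v(Q)\Gamma(\mathrm t,\mathrm t')\le2v(\mathrm t)$. ∎

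### Counting calm descendants

Fix an $\alpha$-greedy tree. Here and in the proof of (4), all nodes are internal, and a node counts as its own descendant. The *path* from $\mathrm t$ to a descendant $\mathrm t'$ consists of the nodes from $\mathrm t$ to the parent of $\mathrm t'$.

The *anchor* of a variable $j$ is the last node on the path with a balanced split on $j$, if there is one. For $K\ge1$, call $\mathrm t'$ *$K$-calm* if $\Gamma(\mathrm a,\mathrm t')\le K$ for every anchor $\mathrm a$.

**Lemma A.1.** For every internal node $\mathrm t$ and every $K\ge1$, its $K$-calm descendants satisfy

$$\sum_{\mathrm t'}\Phi(\mathrm t')\,\Gamma(\mathrm t,\mathrm t')^\theta\le(KL)^C\,\Phi(\mathrm t).$$

*Proof.* We sort the descendants into $L^C$ classes and bound the size of each class in two ways.

**Step 1: classes.** Rounding means rounding up to a power of two. Record the following data about $\mathrm t'$.

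1. Its depth, and the rounded values $v_0,\epsilon_0,\Gamma_0$ of $v(\mathrm t')$, $\epsilon(\mathrm t')$, $\Gamma(\mathrm t,\mathrm t')$.
2. The box $Q$ of Lemma 4, with its side lengths rounded and the shared corner kept fixed. It may extend beyond $\mathrm t$, and it satisfies
$$\mathrm t'\subset Q,\qquad v(Q)\le Cv(\mathrm t)/\Gamma_0.\tag{A.2}$$
3. For each $j$, let the *critical node* $\mathrm t_j$ be the last node on the path that splits on $j$ and either has a balanced split or has $j$-side longer than $\ell_j(Q)$. Record whether it exists. If it does, record its depth, its rounded side lengths $(b_{jl})_{l\in S}$, and the rounded value $\epsilon_j$ of $\epsilon(\mathrm t_j)$. If its split is balanced, also record an index $i_j$ from Lemma 3.

Each rounded quantity has $O(L)$ possible values, and each depth has at most $D+1$. So there are at most $L^C$ classes.

Fix a class with $N$ members. They have equal depth and are therefore disjoint. Put

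$$u=\frac{v_0}{v(Q)},\qquad\pi_j=\min\Big\{1,\frac{b_{jj}}{\ell_j(Q)}\Big\},\qquad\pi=\prod_{j\in S}\pi_j,$$

with $\pi_j=1$ if there is no critical node for $j$.

**Step 2: a bound from the level surfaces.** We show that

$$Nu\le(KL)^C\,\frac{\Gamma_0\,\epsilon(\mathrm t)}{\epsilon_0}\,\pi^{1/k}.\tag{A.3}$$

Let $y_0$ be a multiple of $\epsilon_0$ nearest to $\mu(\mathrm t')$. By (2), $|\mu(\mathrm t')-\mu(\mathrm t)|\le\Gamma_0\epsilon(\mathrm t)$ and $\epsilon_0\le4\Gamma_0\epsilon(\mathrm t)$. So $y_0$ takes at most $C\Gamma_0\epsilon(\mathrm t)/\epsilon_0$ values over the class. Fix one of them.

Let $j$ have $\pi_j<1$. The $j$-side of $\mathrm t_j$ is then shorter than $\ell_j(Q)$, so its split is balanced and $\mathrm t_j$ is the anchor of $j$. Calmness and (2) give $|\mu(\mathrm t')-\mu(\mathrm t_j)|\le K\epsilon_j$ and $\epsilon_0\le4K\epsilon_j$. The range of integration in Lemma 3 for $\mathrm t_j$ therefore lies in

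$$J_j=\{y:|y-y_0|\le(K_0+3K)\epsilon_j\}.$$

Let $\mathbf U$ be uniform on $\prod_l[-b_{jl},b_{jl}]$. For $\mathbf x\in\mathbb R^S$ define

$$\Psi_j(\mathbf x)=\frac1{|J_j|}\int_{J_j}\mathbb P\Big(\big|\phi_{i_jj}(\mathbf x+\mathbf U,y)-x_j\big|\le b_{jj}\Big)\,dy.$$

This function is determined by the class and by $y_0$. It has three properties.

- It depends only on the coordinates in $S_{i_j}$.
- Its integral along any line in direction $j$ is at most $2b_{jj}$, because $\phi_{i_jj}$ does not involve coordinate $j$.
- It is at least $\lambda:=(KL)^{-C}$ on $\mathrm t_j$. Indeed, for $\mathbf x\in\mathrm t_j$, the density of $\mathbf x+\mathbf U$ is at least $4^{-d_0}$ times the uniform density on $\mathrm t_j$. Every point of $\overline{I_j(\mathrm t_j)}$ is within $b_{jj}$ of $x_j$, so Lemma 3 gives the claim.

The set $W_j=\{\Psi_j\ge\lambda\}$ thus contains every member of the class with the given $y_0$. It depends on at most $k$ coordinates. By Markov's inequality, it meets each line in direction $j$ in length at most $2b_{jj}/\lambda=(2/\lambda)\pi_j\ell_j(Q)$.

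By Lemma B.1, these members have total volume at most $(KL)^Cv(Q)\pi^{1/k}$. Each has volume at least $v_0/2$. Summing over $y_0$ proves (A.3).

**Step 3: a bound from the end cuts.** We show that

$$Nu\le C(u/\pi)^{1/2}.\tag{A.4}$$

Define a random descent from $\mathrm t$, using only the data of the class. Draw $\mathbf Z$ uniformly from the box with the same center as $Q$ and three times its side lengths. At a node that splits on $j$, proceed as follows, with independent choices.

- Before the recorded critical depth of $j$, take the daughter on the side of $Z_j$.
- At that depth, toss a fair coin.
- After that depth, or if none is recorded, take the smaller daughter with probability $\sqrt q$ and the larger one otherwise.

We bound from below the probability of reaching a given member $\mathrm t'$.

All steps of the first kind are correct if $Z_j\in I_j(\mathrm t_j)$ for every critical node $\mathrm t_j$. The interval $I_j(\mathrm t_j)$ meets $I_j(Q)$, since both contain $I_j(\mathrm t')$. So this event has probability at least $6^{-d_0}\pi$. The coin tosses are all correct with probability at least $2^{-d_0}$.

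On the path to $\mathrm t'$, all splits of the third kind are unbalanced. The steps of this kind into larger daughters contribute a factor of at least $(1-\sqrt{q_0})^D\ge1/2$.

The first split of the third kind on $j$, if there is one, acts on a side of length at most $\pi_j\ell_j(Q)$. The fractions retained at all such splits on $j$ therefore have product at least $\ell_j(\mathrm t')/(\pi_j\ell_j(Q))$. This remains true if there is no such split, since $\ell_j(\mathrm t')\le\pi_j\ell_j(Q)$. The steps into smaller daughters thus contribute at least

$$\prod_j\Big(\frac{\ell_j(\mathrm t')}{\pi_j\ell_j(Q)}\Big)^{1/2}\ge\Big(\frac u{2\pi}\Big)^{1/2}.$$

Each member is reached with probability at least $c\sqrt{\pi u}$, and these events are disjoint. Hence $N\le C/\sqrt{\pi u}$, which is (A.4).

**Step 4: combining the bounds.** Multiply the $k$-th power of (A.3) by the square of (A.4). The factor $\pi$ cancels, leaving

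$$(Nu)^{k+2}\le(KL)^C\big(\Gamma_0\epsilon(\mathrm t)/\epsilon_0\big)^ku.$$

Substitute $u=v_0/v(Q)$ and apply (A.2):

$$N^{k+2}v_0^{k+1}\epsilon_0^k\le(KL)^C\,\Gamma_0^k\,\epsilon(\mathrm t)^k\,v(Q)^{k+1}\le(KL)^C\,\Gamma_0^{-1}\,\Phi(\mathrm t)^{k+2}.$$

Take the power $\theta$ and sum over the classes. ∎

### Proof of Theorem 1

Counting the cells of an adaptive partition through a product of powers of volume and local variation is an idea that goes back to [1]. Here it remains to remove the calmness restriction.

Let $\mathcal D_p(\mathrm t)$ be the set of internal descendants $\mathrm t'$ of $\mathrm t$ for which the balanced splits on the path involve at most $p$ distinct variables. Put $\gamma_p=2^{-p}\theta$. We prove by induction on $p\le d_0$ that there is $1\le B_p\le L^C$ such that every internal $\mathrm t$ satisfies

$$\Sigma_p(\mathrm t):=\sum_{\mathrm t'\in\mathcal D_p(\mathrm t)}\Phi(\mathrm t')\,\Gamma(\mathrm t,\mathrm t')^{\gamma_p}\le B_p\Phi(\mathrm t).\tag{A.5}$$

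For $p=0$ there are no anchors, and Lemma A.1 applies with $K=1$.

For $p\ge1$, take $K=(64B_{p-1}/q_0)^{1/\gamma_p}\le L^C$. By Lemma A.1, the $K$-calm nodes contribute at most $L^C\Phi(\mathrm t)$ to $\Sigma_p(\mathrm t)$.

Any other $\mathrm t'\in\mathcal D_p(\mathrm t)$ has an anchor $\mathrm a\in\mathcal D_p(\mathrm t)$ with $\Gamma(\mathrm a,\mathrm t')>K$. Let $\mathrm b$ be the daughter of $\mathrm a$ that contains $\mathrm t'$. The variable split at $\mathrm a$ has no later balanced split on the path, so $\mathrm t'\in\mathcal D_{p-1}(\mathrm b)$.

We have $A(\mathrm a,\mathrm b)\le\epsilon(\mathrm a)v(\mathrm a)/v(\mathrm b)$. Since the split is balanced, this gives $\Gamma(\mathrm a,\mathrm b)\le2/q_0$. Together with (2), it also gives $\Phi(\mathrm b)\le2\Phi(\mathrm a)$. Applying (3) twice and using $\gamma_{p-1}=2\gamma_p$,

$$\Gamma(\mathrm t,\mathrm t')^{\gamma_p}\le\frac2{K^{\gamma_p}}\,\Gamma(\mathrm t,\mathrm a)^{\gamma_p}\,\Gamma(\mathrm a,\mathrm t')^{\gamma_{p-1}}\le\frac8{q_0K^{\gamma_p}}\,\Gamma(\mathrm t,\mathrm a)^{\gamma_p}\,\Gamma(\mathrm b,\mathrm t')^{\gamma_{p-1}}.$$

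Multiply by $\Phi(\mathrm t')$. Sum over $\mathrm t'\in\mathcal D_{p-1}(\mathrm b)$ using the induction hypothesis, then over the at most two choices of $\mathrm b$, and finally over $\mathrm a$. The nodes that are not calm contribute at most

$$\frac{32B_{p-1}}{q_0K^{\gamma_p}}\,\Sigma_p(\mathrm t)=\frac12\Sigma_p(\mathrm t).$$

The tree is finite, so this term can be moved to the left side. This proves (A.5). Taking $p=d_0$ at the root gives (4), which is trivial if the root is terminal.

For (5), note that splitting $\mathrm t$ increases the sum of $\sqrt v$ over the terminal nodes by at most $\sqrt{qv(\mathrm t)}$. Hence

$$\sum_{\mathrm t\text{ terminal}}\sqrt{\alpha v(\mathrm t)}\le\sqrt\alpha+\sum_{\mathrm t\text{ internal}}\sqrt{\alpha qv(\mathrm t)}.$$

At an internal node, Definition 2 and (1) give $\sqrt{\alpha qv}\le2v\sqrt{q\Delta}\le2v\epsilon$. Also $\sqrt{\alpha qv}\le\sqrt{\alpha v}$. Taking the geometric mean of these bounds with weights $k\theta$ and $2\theta$ yields

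$$\sqrt{\alpha qv}\le2(v\epsilon)^{k\theta}(\alpha v)^\theta=2\alpha^\theta\Phi(\mathrm t).$$

Now (5) follows from (4). ∎

### Proof of Theorem 2

Work on the events of Lemmas B.2 and B.3, with $\tau$, $G$ and $\widehat G$ as in Lemma B.2. Choose the constant in the lower bound on $\alpha$ so that $\alpha\ge64\tau$ and the error in (B.3) is at most $\sqrt\alpha/4$.

We first check that $T_\alpha$ is $\alpha$-greedy, arguing as in [14]. Suppose that a node restricts only coordinates in $S$. If it is split, the chosen split has $\widehat G>\sqrt\alpha$. By (B.3), this split has $G\ge\frac34\widehat G$, and no split has population value above $\frac54\widehat G$. Splits outside $S$ have $G=0$ by Assumption 1, so the chosen variable lies in $S$. If the node is terminal, every split has $G\le\frac54\sqrt\alpha$. Induction from the root verifies Definition 2.

Let $H$ be the sum in (5) for $T_\alpha$. At a terminal node, Lemma 1 and Definition 2 give

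$$v(\mathrm t)\epsilon(\mathrm t)\le6d_0\sqrt{\alpha v(\mathrm t)}.\tag{A.6}$$

Since $v(\mathrm t)\ge\alpha/4\ge16\tau$, (B.2) gives $v(\mathrm t)|\overline Y_{\mathrm t}-\mu(\mathrm t)|\le C\sqrt{\alpha v(\mathrm t)}$. Summing these two bounds yields $\|\widehat Y(T_\alpha)-f\|_1\le CH$, and Theorem 1 proves (6). Errors are at most one in absolute value, so (7) follows for $T_\alpha$.

For the pruned tree, write $\mathbb P_n$ for the sample average. The sample mean minimizes the training error in each node, so

$$\overline{\mathrm{err}}(\widehat Y(T_\alpha))-\overline{\mathrm{err}}(f)\le\sum_{\mathrm t\text{ terminal}}\mathbb P_n\Big[\big(\mu(\mathrm t)^2-2\mu(\mathrm t)Y+2Yf-f^2\big)\mathbf 1_{\mathrm t}\Big].$$

By (B.1), each term is at most $v(\mathrm t)\mathrm{Var}_{\mathrm t}f+C\sqrt{\alpha v(\mathrm t)}$. Since $\mathrm{Var}_{\mathrm t}f\le\epsilon(\mathrm t)$, (A.6) bounds the sum by $CH$. Also $\alpha|T_\alpha|\le2H$, because $v(\mathrm t)\ge\alpha/4$. Lemma B.3 and the definition of $\widehat T$ now give

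$$\|\widehat Y(\widehat T)-f\|_2^2\le2\big(R_\alpha(\widehat T)-\overline{\mathrm{err}}(f)\big)\le2\big(R_\alpha(T_\alpha)-\overline{\mathrm{err}}(f)\big)\le CH.$$

Theorem 1 completes the proof. ∎

### Proof of Fact 1

Divide $[0,1]^k$ into $M^k$ equal cubes $Q$, with $M=\lceil n^\theta\rceil$. For $\omega\in\{0,1\}^{M^k}$, define on $[0,1]^k$

$$f_\omega(\mathbf x)=\frac14+\frac1{4k}\Big(\sum_{j\le k}x_j+\sum_Q\omega_Q\,\mathrm{dist}_\infty(\mathbf x,\mathbb R^k\setminus Q)\Big).$$

The second sum is 1-Lipschitz in each coordinate, so $f_\omega$ is monotone. Its values lie in $[1/4,3/4]$.

Changing one entry of $\omega$ changes $f_\omega$ on one cube, by $cM^{-k-1}$ in $L^1$. The Kullback–Leibler divergence between the two sample laws is at most $CnM^{-k-2}\le C$. By Assouad's lemma [13, Theorem 2.12], every estimator of $\omega$ has worst-case expected Hamming loss at least $cM^k$. Estimating each $\omega_Q$ by the alternative nearer to $\widehat f$ in $L^1(Q)$ shows that the worst-case risk of $\widehat f$ is at least $c/M$. ∎

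### Proof of Theorem 3

We arrange for some relevant variables to be lost among the irrelevant ones, a mechanism also used in [12].

**The model.** Write $\mathbf X=(\mathbf x,\mathbf w,\mathbf z)$, where $\mathbf x$ holds the first $k$ coordinates and $\mathbf z$ the last $r$. With $\tau$ from Lemma B.2, set

$$V=C_1\tau^{k/(k+2)},\qquad\delta^{2r-1}=c_1\tau^{2/(k+2)}.$$

We will choose $C_1\ge1$ large and then $c_1\le1$ small. Both $V$ and $\delta$ tend to zero. Define

$$F=\max\Big\{\frac1{2k}\sum_{j\le k}x_j,\ \min_{j\le r}\mathbf 1(z_j>1-\delta)\Big\}.$$

Given $\mathbf X$, let $Y$ have density $1+F\cdot(y-\frac12)$ on $[0,1]$. Then $f=\frac12+F/12\in\mathcal F_{k,r+1}$.

Let $T^\circ$ be the maximal tree grown without the variables $\mathbf z$. It suffices to show that, with probability tending to one, no split on $\mathbf z$ strictly beats the chosen split at any node of $T^\circ$. On that event $T_{\max}=T^\circ$ by the tie rule. Every subtree then ignores $\mathbf z$, so its squared error is at least

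$$\mathbb E\,\mathrm{Var}(f\mid\mathbf x,\mathbf w)\ge\delta^r(1-\delta^r)/576,$$

which has the claimed order.

**Large nodes.** Consider a node that restricts only $\mathbf x$ and has volume $v\ge V$. Its longest $\mathbf x$-side has length at least $v^{1/k}$, and halving that side gives $G\ge cv^{1/2+1/k}$. Splits on $\mathbf w$ have $G=0$. Splits on $z_j$ have

$$G^2\le v\,\mathrm{Var}_{\mathrm t}\big(\mathbb E_{\mathrm t}[f\mid z_j]\big)\le v\,\delta^{2r-1}\le C_1^{-2/k}v^{1+2/k}.$$

Moreover, $\tau\le C_1^{-1-2/k}v^{1+2/k}$. For large $C_1$, (B.3) shows that the best empirical split is on $\mathbf x$ and strictly beats all splits on $\mathbf w$ and $\mathbf z$.

By (B.1), a box that restricts only $\mathbf x$ and has volume below $V$ contains at most $3nV$ observations. Induction from the root now shows that, on the event of Lemma B.2, $\mathbf z$ wins at no node of $T^\circ$ with more than $3nV$ observations.

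**Comparison with a new irrelevant variable.** Let $\mathcal G$ be generated by all the data except the $\mathbf z$ columns. Add an independent uniform column $z^*$. Let $p$ be the conditional probability, given $\mathcal G$, that $z^*$ strictly wins at some node of $T^\circ$. We claim that

$$\mathbb Ep\le n/(d-k-r).\tag{A.7}$$

The responses have a joint density. So, almost surely, distinct bipartitions of any subset of the observations have distinct impurity decreases. In the tree grown on $(\mathbf x,\mathbf w,z^*)$, the successive partitions of the sample therefore do not depend on the order of the columns.

Call a column *indispensable* if, at some node of this tree, it is the only column that realizes the chosen bipartition. At most $n-1$ columns are indispensable. If $z^*$ strictly wins somewhere in $T^\circ$, then a highest such node shows that $z^*$ is indispensable. The columns of $(\mathbf w,z^*)$ are exchangeable given the $(\mathbf x,Y)$ data, which proves (A.7).

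**Small nodes.** Fix $j\le r$. Given $\mathcal G$, the entries of column $z_j$ are independent. By Bayes' formula, each has a density of the form

$$1+b\,\delta^{r-1}\big(\mathbf 1(z>1-\delta)-\delta\big),\qquad|b|\le1.$$

The bound on $b$ holds because $|Y-\frac12|\le\frac12$ and the density of $Y$ given $\mathbf x$ is at least $\frac12$. The square of this density has integral at most $1+\delta^{2r-1}$.

Take a node of $T^\circ$ with at most $3nV$ observations. The likelihood ratio of its $z_j$ entries against the uniform law has second moment at most

$$\exp(3nV\delta^{2r-1})=\exp(3c_1C_1n\tau)\le d^{1/10},$$

provided that $c_1$ is small. By the Cauchy–Schwarz inequality, the conditional probability that $z_j$ strictly wins at this node is at most $d^{1/20}\sqrt p$.

Sum over the $r$ variables and at most $n$ internal nodes, and take expectations. By (A.7) and $d\ge n^4$, the total is at most

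$$rn\,d^{1/20}\sqrt{n/(d-k-r)}=O(n^{-3/10}).$$

This proves the theorem.

For the comparison made after the theorem, isolate the corner $\{\min_jz_j>1-\delta\}$ with $r$ splits. Then divide each of the other $r$ boxes by a regular grid of $M^k$ cells in $\mathbf x$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** Let $Q$ be a box, let $J$ be a set of coordinates, and let $\Lambda\ge1$. For $j\in J$, let $\pi_j\in(0,1]$, and let $W_j$ be a Borel set that depends only on a set $V_j\ni j$ of at most $k$ coordinates. Suppose that $W_j$ meets each line in direction $j$ in length at most $\Lambda\pi_j\ell_j(Q)$. Then

$$v\Big(Q\cap\bigcap_{j\in J}W_j\Big)\le\Lambda^{|J|}\,v(Q)\prod_{j\in J}\pi_j^{1/k}.$$

*Proof.* Choose $j_1\in J$ with the smallest $\pi_j$, and delete $V_{j_1}$ from $J$. Repeat until $J$ is exhausted, obtaining $j_1,\dots,j_p$. Round $a$ deletes at most $k$ indices, each with $\pi_j\ge\pi_{j_a}$. So $\prod_a\pi_{j_a}^k\le\prod_{j\in J}\pi_j$.

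For $a<b$, the set $W_{j_a}$ does not depend on coordinate $j_b$. Integrate $\prod_a\mathbf 1_{W_{j_a}}$ over $Q$ in the order $j_p,\dots,j_1$. The result is at most $v(Q)\prod_a(\Lambda\pi_{j_a})$. ∎

The next two lemmas are of a known type; compare [9, 10, 14, 15].

**Lemma B.2.** Let $\tau=C_0\log(nd)/n$, with $C_0=C_0(k,m)$ large. Under Assumption 1, the following hold with probability at least $1-1/n$.

For every box $R$ that restricts only coordinates in $S$ and at most one other, and for $Z\in\{1,\ Y,\ 2Yf-f^2\}$,

$$|(\mathbb P_n-\mathbb P)[Z\mathbf 1_R]|\le\sqrt{\tau\mathbb P(R)}+\tau.\tag{B.1}$$

If also $\mathbb P(R)\ge16\tau$, then

$$\big|\overline Y_R-\mathbb E[Y\mid\mathbf X\in R]\big|\le C\sqrt{\tau/\mathbb P(R)}.\tag{B.2}$$

For every split of a box $\mathrm t$ that restricts only coordinates in $S$, the quantities $G=\sqrt{\mathbb P(\mathrm t)\Delta}$ and $\widehat G=\sqrt{\mathbb P_n(\mathrm t)\widehat\Delta}$ satisfy

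$$|\widehat G-G|\le C\sqrt\tau.\tag{B.3}$$

*Proof.* In all three cases $|Z|\le1$. At most $d(n+1)^{2d_0+2}$ of the boxes have their endpoints on the grid of mesh $1/n$. For these, Bernstein's inequality and a union bound give (B.1) with a constant $C_0'$ in place of $C_0$.

A general box differs from a grid box inside a union of at most $2d_0+2$ grid slabs of width $1/n$. Each slab has probability $1/n$, and hence empirical probability $O(C_0'\log(nd)/n)$. Enlarging the constant gives (B.1).

If $\mathbb P(R)\ge16\tau$, then $|\mathbb P_n(R)/\mathbb P(R)-1|\le\frac54\sqrt{\tau/\mathbb P(R)}\le\frac5{16}$. Taking the ratio of the estimates for $Z=Y$ and $Z=1$ gives (B.2).

For (B.3), write

$$G=\Big(\frac1{\mathbb P(\mathrm t_L)}+\frac1{\mathbb P(\mathrm t_R)}\Big)^{-1/2}\big|\mathbb E[Y\mid\mathrm t_L]-\mathbb E[Y\mid\mathrm t_R]\big|,$$

and similarly for $\widehat G$. Let $p$ be the smaller of the two daughter probabilities. If $p<16\tau$, both $G$ and $\widehat G$ are $O(\sqrt\tau)$ by (B.1). Otherwise, the first factor is at most $\sqrt p$ and has relative error $O(\sqrt{\tau/p})$. The second factor is at most one and has absolute error $O(\sqrt{\tau/p})$. This proves (B.3). ∎

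**Lemma B.3.** With probability at least $1-1/n$, every $[0,1]$-valued tree function $g$, with any number $\ell$ of terminal nodes, satisfies

$$\|g-f\|_2^2\le2\big(\overline{\mathrm{err}}(g)-\overline{\mathrm{err}}(f)\big)+C\ell\log(nd)/n.$$

*Proof.* We use [6, Theorem 11.4] with its parameter $\epsilon$ equal to $1/2$. Let $Y$ and the functions in a class $\mathcal H$ be bounded by one, and let $a,b>0$. The theorem states that

$$\mathbb P\Big(\exists g\in\mathcal H:\ \|g-f\|_2^2\ge2\big(\overline{\mathrm{err}}(g)-\overline{\mathrm{err}}(f)\big)+a+b\Big)\le14\,\mathcal N(b/40)\,e^{-an/2568}.$$

Here $\mathcal N$ is the largest empirical $L^1$ covering number of $\mathcal H$ over sets of $n$ points.

Trees with $\ell$ terminal nodes have at most $4^\ell$ shapes, and each split acts on $n$ points in at most $d(n+1)$ ways. Rounding the terminal values to multiples of $1/n$ gives $\mathcal N(1/n)\le(4d(n+1)^2)^\ell$. Take $b=40/n$ and $a=C\ell\log(nd)/n$, and sum over $\ell\ge1$. ∎

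**Lemma B.4.** The three types of model listed in Section 1.1, scaled to take values in $[0,1]$, satisfy Definition 1.

*Proof.* Suppose that $\mathbf x,\mathbf x'$ differ in one coordinate and $f(\mathbf x)\le y<f(\mathbf x')$. Then $\mathbf x\le\mathbf x'$.

For an expression in maxima and minima, $\mathbf 1(f>y)$ is a function of the indicators $\mathbf 1(g_i>y)$. One of these must change from zero to one.

In the continuous case, let $\mathbf x^*$ be the last point of the segment from $\mathbf x$ to $\mathbf x'$ at which $f\le y$. Some piece $g_i$ agrees with $f$ along a sequence that decreases strictly to $\mathbf x^*$. By continuity and monotonicity, $g_i(\mathbf x)\le g_i(\mathbf x^*)=y<g_i(\mathbf x')$.

In the switching case, add the indicators of the tests to the list of pieces. If a test differs between $\mathbf x$ and $\mathbf x'$, its indicator crosses $y$, since $0\le y<1$. Otherwise the same piece represents $f$ at both points. ∎
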